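# Exact Region of Attraction Characterization for Load Tap-Changer Dynamics with Unknown or Tunable Time Constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper examines how the time constants of load tap-changers (LTCs) decide between voltage recovery and voltage collapse. We use the continuous-time model of $n$ LTCs without tap limits on a lossless network with inductive loads, and assume that it has an exponentially stable equilibrium. We show that the conic certificate of Cui, Zamzam, Cavraro, and Bernstein is exact when the time constants are unknown. A tap position that misses the certified set by a small distance $\delta$ collapses for time constants that take at most three values and have spread (largest over smallest) $O(\delta^{-2})$. We also characterize, through at most $n$ second-order cone programs, the positions from which some time constants restore the equilibrium, and show that time-varying tap blocking does not enlarge this set. A position at depth $\delta$ in it is recovered with spread $O((\delta^{-1}\log\delta^{-1})^{n-1})$. The implied constants depend on the network and on a bound for the tap position. On a family of weakly coupled networks with $n\ge3$, both orders are attained, collapse can require three distinct time constants, and recovery can require $n$.

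**Index Terms.** Voltage stability, load tap changer, region of attraction, time-scale separation, cooperative systems.

## I. Introduction

A heavily loaded power system can survive the first seconds of a contingency and still lose voltage stability minutes later. Load tap-changers (LTCs) are often responsible. Each one restores the voltage of its own load and thereby depresses the voltages seen by the others. Even if a stable equilibrium survives the contingency, the taps may lie outside its region of attraction (ROA) [1]. The equilibria do not depend on how fast the LTCs move, but the ROA does.

Liu and Vu [2] constructed inner approximations of the ROA for networks of continuous LTCs, and Vournas and Sakellaridis [3] studied discrete ones. Cui, Zamzam, Cavraro, and Bernstein [4] removed an equilibrium uniqueness check from the construction in [2]. They showed that a tap position is safe if it lies above a position at which every secondary voltage is at least its set-point, and that one second-order cone program (SOCP) tests this condition. The condition does not involve the time constants. This suggests asking whether all of its conservatism comes from ignoring them, and what can be gained by choosing them.

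Robustness to time constants has mostly been studied locally, under the name of D-stability. Nguyen and Turitsyn [5] give a sufficient small-signal test for unknown load time constants. Feyzmahdavian, Besselink, and Johansson [6] show that asymptotic stability of a monotone system survives a rescaling of its components, and they give inner ROA estimates. Basins of monotone systems are bounded by order methods in [7], and monotonicity is applied to constant power loads in [8]. To our knowledge, earlier work does not determine how many time scales, or how much separation between them, it takes to change the fate of a given initial state.

The question also matters for emergency control. Tap blocking is a long-established countermeasure [9], [10], and it amounts to making a time constant infinite for a while. An operator would like to know when timing alone can restore all set-points, and when tap reversing or load reduction is unavoidable.

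We make two contributions, both for the reactive power model of [2], [4] with an exponentially stable equilibrium. First, we prove a converse to the certificate of [4]. Every uncertified position collapses for some time constants, and three speeds suffice regardless of the network size. Second, we characterize the positions that timing can recover, and show that constant time constants do as well as any blocking schedule. In both cases we find the exact worst-case order of the required time-scale separation.

Section II describes the model. Sections III and IV treat unknown and tunable time constants, respectively. Section V shows that the bounds are attained. The longer proofs are in the appendices.

## II. Notation and System Modeling

### A. Notation

Vector inequalities, including strict ones, hold in every component. The diagonal matrix of a vector $x$ is $[x]$, and $e_i$ is the $i$th basis vector. The all-ones vector is $\mathbf 1$, while $\mathbf 1_{\le j}$ and $\mathbf 1_{>j}$ are the indicator vectors of $\{1,\dots,j\}$ and of its complement. For an index set $S$, $x_S$ and $A_{SS}$ denote the subvector and the principal submatrix. Vectors defined on $S$ are extended by zeros.

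### B. System Modeling

We adopt the model of [2], [4]. A lossless network connects generators with fixed voltages to $n\ge2$ load buses, which induce a connected subgraph. Bus $i$ supplies an inductive susceptance $b_i>0$ through an LTC with ratio $r_i>0$ and set-point $V_{0,i}>0$. The primary and secondary voltages are

$$V(r)=Z(r)h,\qquad Z(r)=\big(B+[b][r]^{-2}\big)^{-1},\qquad s_i(r)=V_i(r)/r_i. \tag{1}$$

The matrix $B$ is the load block of the line susceptance matrix. It is symmetric, positive definite, and irreducible, with nonpositive off-diagonal entries. The nonzero vector $h\ge0$ represents the generators. Hence $Z(r)$ and $V(r)$ are entrywise positive.

With time constants $T\in\mathbb R^n_{>0}$, the taps obey

$$T_i\dot r_i=g_i(r):=s_i(r)-V_{0,i},\qquad i=1,\dots,n. \tag{2}$$

A trajectory *collapses* if some $r_i$ tends to zero in finite time. The Jacobian of $g$ is

$$J(r)=2[r]^{-1}Z(r)[b][V(r)][r]^{-3}-[s(r)][r]^{-1}. \tag{3}$$

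Its off-diagonal entries are positive, so raising one tap raises every other secondary voltage. We write $\lambda_S(r)$ for the Perron (rightmost) eigenvalue of $J_{SS}(r)$.

*Assumption 1.* There is a tap position $y^*$ with $g(y^*)>0$.

The assumption is in force throughout. It holds exactly when $J$ is Hurwitz at some equilibrium (Appendix B). Within $\mathbb R^n_{>0}$, define

$$\mathcal M=\{r: g(r)=0\},\qquad \mathcal P=\{r:g(r)\ge0\},\qquad \mathcal A=\{r: r\ge p\text{ for some }p\in\mathcal P\}.$$

The set $\mathcal P$ is compact, so $\mathcal A$ is closed. The greatest element $\alpha$ of $\mathcal P$ exists and is the stable equilibrium [2], [4].

*Definition 1.* The ROA $\mathcal R(T)$ is the set of all positions from which (2) converges to $\alpha$. The *spread* of $T$ is $\max_iT_i/\min_iT_i$.

The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $(B,h,b,V_0)$ and on an upper bound $R$ for the initial taps.

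### C. Problem Statement

Given a network and a tap position $r^0$, we consider two problems:

- Decide whether some time constants cause collapse from $r^0$, and find how many distinct values and how large a spread this takes.
- Decide whether some time constants, or some blocking schedule, bring $r^0$ to $\alpha$, and answer the same two questions.

## III. Characterization of ROA Under Unknown Time Constants

We start from the following sufficient condition, stated with the evident exception that the other equilibria do not move.

**Theorem 1** ([4, Thm. 2]). *For every $T$, we have $\mathcal A\setminus(\mathcal M\setminus\{\alpha\})\subseteq\mathcal R(T)$.*

To obtain a converse, we measure by how much the certificate fails at $r^0$:

$$m=\max_{0<r\le r^0}\ \min_i\ s_i(r)/V_{0,i}. \tag{4}$$

The maximum is attained by Lemma 2 in Appendix B, and $r^0\in\mathcal A$ if and only if $m\ge1$. With the substitution $u=[r]^{-2}V$ of [4], problem (4) becomes the SOCP of maximizing $m$ subject to

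$$BV+[b]u=h,\qquad u_iV_i\ge m^2V_{0,i}^2\ \ \forall i,\qquad 0\le V\le[r^0]^2u.$$

It has Lagrange multipliers whose supports overlap in at most one bus:

**Lemma 1.** *Let $p$ be a maximizer of (4). There are a vector $\ell\ge0$ with $\mathbf 1^\top\ell=1$ and support $S$, and an index $k\in S$, such that with $\nu=J(p)^\top\ell$:*

1. *$s_i(p)=mV_{0,i}$ for $i\in S$;*
2. *$\nu_i=0$ for $i\in S\setminus\{k\}$, $\nu_k\ge0$, and $\nu_i>0$ for $i\notin S$;*
3. *$p_i=r_i^0$ whenever $\nu_i>0$.*

*Proof.* See Appendix C. ∎

The ratios $\nu_i/\ell_i$, clipped to an interval $[\varepsilon,1/\varepsilon]$, give the destabilizing time constants:

$$T_i=\frac{\max\{\nu_i,\varepsilon\ell_i\}}{\max\{\ell_i,\varepsilon\nu_i\}},\qquad 0<\varepsilon\le1. \tag{5}$$

The taps in $S\setminus\{k\}$ are fast, with $T_i=\varepsilon$. Those outside $S$ are slow, with $T_i=1/\varepsilon$. Only tap $k$ can have an intermediate speed.

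**Theorem 2.** *For every $R>0$ there is a constant $C$ with the following property. If $0<\delta\le1$, $0<r^0\le R\mathbf 1$, and $r^0+\delta\mathbf 1\notin\mathcal A$, then the trajectory from $r^0$ collapses for some $T$ that has at most three distinct entries and spread at most $C\delta^{-2}$.*

*Proof.* See Appendix C. ∎

Since $\mathcal A$ is closed, every position outside it satisfies the hypotheses for some $R$ and $\delta$. Combining Theorems 1 and 2 gives an exact characterization:

**Corollary 1.** *A position avoids collapse for every $T$ if and only if it lies in $\mathcal A$. Moreover,*

$$\bigcap_{T>0}\mathcal R(T)=\mathcal A\setminus(\mathcal M\setminus\{\alpha\}).$$

*Remark.* Any ROA estimate that is valid for all time constants, such as one obtained from a common Lyapunov function, is therefore contained in $\mathcal A$. Theorem 2 also limits the value of partial information. For $\kappa\ge C$, a position $r^0\le R\mathbf 1$ that survives all time constants of spread at most $\kappa$ lies within $\ell_\infty$ distance $\sqrt{C/\kappa}$ of $\mathcal A$.

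## IV. Instability Mitigation by Tap Timing

### A. Characterization of Recoverable Positions

We now allow the operator to slow down, speed up, block, and release the taps, but not to reverse them:

$$\dot r_i=\sigma_i(t)\,g_i(r),\qquad \sigma_i\ge0\ \text{piecewise continuous}. \tag{6}$$

We call $\sigma$ a *schedule*. The *$S$-subsystem* is the case in which the taps in $S$ follow (2) and the others are blocked.

*Definition 2.* The recoverable set $\mathcal U$ consists of the positions from which (6) converges to $\alpha$ for some schedule.

Membership in $\mathcal U$ can be decided by releasing the taps one at a time. The procedure resembles Chandrasekaran's method for linear complementarity problems with Z-matrices [11]. Start with $q^0=r^0$ and $S_0=\emptyset$, and for $j=1,2,\dots$ proceed as follows.

1. If $g(q^{j-1})\le0$, set $N=j-1$ and stop.
2. Otherwise, choose any $k$ with $g_k(q^{j-1})>0$ and set $S_j=S_{j-1}\cup\{k\}$.
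3. Solve the following SOCP and set $q_i^j=\sqrt{V_i/u_i}$ for all $i$:

$$\begin{aligned}\max_{V,u}\quad&\mathbf 1^\top V\\ \text{s.t.}\quad&BV+[b]u=h,\\ &u_iV_i\ge V_{0,i}^2,\ \ V_i\ge0, && i\in S_j,\\ &V_i=(r_i^0)^2u_i, && i\notin S_j.\end{aligned} \tag{7}$$

**Theorem 3.** *The procedure stops with $N\le n$. For any choices in step 2, the following are equivalent:*

1. *$r^0\in\mathcal R(T)$ for some $T$;*
2. *$r^0\in\mathcal U$;*
3. *$q^N\ge\alpha$.*

*Proof.* See Appendix D. ∎

When $S_j$ contains all buses, (7) returns $\alpha$. The whole test therefore uses at most $n$ SOCPs.

Corollary 1 and Theorem 3 divide the positions other than the unstable equilibria into three classes. Those in $\mathcal A$ recover for every $T$. Those in $\mathcal U\setminus\mathcal A$ recover for some $T$ and collapse for others. Those outside $\mathcal U$ cannot be brought to $\alpha$ by any schedule.

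### B. Selection of Time Constants

The order in which the procedure releases the taps also determines stabilizing time constants.

**Theorem 4.** *For every $R>0$ there is a constant $C$ with the following property. Suppose that $0<\delta\le1/2$, $r^0\le R\mathbf 1$, and $r^0-\delta\mathbf 1\in\mathcal U$. Run the procedure from $r^0-\delta\mathbf 1$, and number the taps in order of release, with the unreleased taps last. Then $r^0\in\mathcal R(T)$ for*

$$T_i=\rho^{\,i-1},\qquad\text{whenever}\quad\rho\ge C\,\delta^{-1}\log(1/\delta). \tag{8}$$

*Proof.* See Appendix D. ∎

## V. Analytical Case Study

Theorem 2 uses three time scales, whereas Theorem 4 uses $n$. This section shows that neither theorem can be improved in general.

Take any connected graph on $n\ge3$ load buses, with Laplacian $\Lambda$, and give each line susceptance $\chi>0$. Connect every bus to a generator of unit voltage through a unit susceptance, and use identical loads:

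$$B=I+\chi\Lambda,\qquad h=\mathbf 1,\qquad b=\tfrac29\mathbf 1,\qquad V_0=\mathbf 1. \tag{9}$$

Assumption 1 holds because $g(\tfrac12\mathbf 1)=\tfrac1{17}\mathbf 1$.

**Theorem 5.** *Fix a sufficiently small $\chi>0$ in (9). There is $c>0$ such that the following hold for all sufficiently small $\delta>0$.*

*(a) There is $r^0\in(0,3]^n$ with $r^0+\delta\mathbf 1\notin\mathcal A$ for which $r^0\notin\mathcal R(T)$ implies*

$$T_2/T_1\ge c/\delta\qquad\text{and}\qquad T_3/T_2\ge c/\delta.$$

*(b) There is $r^0\in(0,3]^n$ with $r^0-\delta\mathbf 1\in\mathcal U$ for which $r^0\in\mathcal R(T)$ implies*

$$T_{j+1}/T_j\ge c\,\delta^{-1}\log(1/\delta),\qquad j=1,\dots,n-1.$$

*Proof.* See Appendix E. ∎

Table I summarizes the matching bounds.

**Table I. Worst-case timing requirements for $n\ge3$ as $\delta\to0$**

| Outcome | Possible exactly when | Test | Distinct time constants | Spread |
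|---|---|---|---|---|
| Collapse | $r^0\notin\mathcal A$ | one SOCP | $3$ | $\Theta(\delta^{-2})$ |
| Recovery | $r^0\in\mathcal U$ | at most $n$ SOCPs | $n$ | $\Theta\big((\delta^{-1}\log\delta^{-1})^{n-1}\big)$ |

## VI. Conclusion

For the reactive power LTC model under Assumption 1, we have determined the intersection and the union of the ROAs over all time constants. Apart from the unstable equilibria, the intersection is the set certified in [4], so improving that certificate requires information about tap speeds. Three speeds suffice for collapse whenever it is possible, while recovery may need a separate time scale for every tap. Deadbands, tap limits, and the full power flow model are not covered by these results and remain to be studied.

## Appendix A: Known Results on Cooperative Systems

Since $J$ has positive off-diagonal entries, the following standard facts apply. See [12, Chs. 3–4] and [13, App. B] for the first three, and [14] for the last.

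- **Comparison.** Call a positive, continuous, piecewise $C^1$ curve $y$ a *lower solution* of (6) if $\dot y_i\le\sigma_ig_i(y)$ for all $i$. If $r$ solves (6) and $y(0)\le r(0)$, then $y(t)\le r(t)$ while both are defined. The reversed statement holds for *upper solutions*. In particular, if $g(z)\le0$, then $\{r\le z\}$ is forward invariant under every schedule.
- **Monotone trajectories.** A trajectory of the $S$-subsystem that starts with $g_S\ge0$ (resp. $g_S\le0$) is nondecreasing (resp. nonincreasing). If it stays in a compact subset of $\mathbb R^n_{>0}$, it converges to a point with $g_S=0$.
- **Strong monotonicity.** Two distinct ordered initial positions that agree outside $S$ give trajectories of the $S$-subsystem that are strictly ordered on $S$ for $t>0$.
- **Perron–Frobenius.** The eigenvalue $\lambda_S$ is real and has positive left and right eigenvectors. If $\lambda_S<0$, then $(-J_{SS})^{-1}$ is entrywise nonnegative.

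## Appendix B: Supporting Lemmas

**Lemma 2.** *The function $g$ is bounded, and there is $a\in(0,1)$ such that*

$$s_i(r)/V_{0,i}\le a^{-1}\min\{r_i,1/r_i\}\qquad\text{for all } r \text{ and } i.$$

*In particular, $g_i(r)\ge0$ implies $a\le r_i\le1/a$. If $R\ge1/a$, a trajectory of (2) with $r^0\le R\mathbf 1$ either collapses or remains in $[a,R]^n$ for all $t\ge0$.*

*Proof.* Let $E=B^{-1}h$ and $u=[r]^{-2}V$. Then $B(E-V)=[b]u\ge0$, so $V\le E$ and $b_iu_i\le B_{ii}E_i$. The bounds follow from $s_i=r_iu_i=V_i/r_i$. They show that no tap can rise above $R$. They also show that a tap below $a$ decreases at a rate bounded away from zero, which forces collapse. ∎

From now on we assume, without loss of generality, that $R\ge1/a$. The next lemma is an exact expansion of $g$ whose remainder has a fixed sign.

**Lemma 3.** *For all $p,r\in\mathbb R^n_{>0}$,*

$$g(r)=g(p)+J(p)[\omega](r-p)-\zeta, \tag{10}$$

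*where*

$$\omega_i=\frac{s_i(r)(r_i+p_i)}{2s_i(p)r_i}>0,\qquad \zeta_i=\frac{s_i(r)(r_i-p_i)^2}{2r_ip_i}\ge0.$$

*Suppose further that $r\ne p$, that they agree outside $S$, and that $g_S(r)\ge g_S(p)$. Then $\lambda_S(p)>0$ if $r\ge p$, and $\lambda_S(p)<0$ if $r\le p$.*

*Proof.* Let $\xi=[\omega](r-p)$. By (1),

$$V(r)-V(p)=Z(p)[b]\big([p]^{-2}-[r]^{-2}\big)V(r)=2Z(p)[b][V(p)][p]^{-3}\xi.$$

Dividing row $i$ by $p_i$ and using (3) gives

$$\frac{r_is_i(r)}{p_i}-\frac{s_i(p)\xi_i}{p_i}=s_i(p)+(J(p)\xi)_i.$$

The left side equals $s_i(r)(r_i^2+p_i^2)/(2r_ip_i)=s_i(r)+\zeta_i$, which proves (10).

For the second claim, multiply the rows of (10) in $S$ by a left Perron vector $w>0$ of $J_{SS}(p)$. This yields $\lambda_S(p)\,w^\top\xi_S\ge w^\top\zeta_S>0$. ∎

The following path was used in [4, Lem. 4] to prove that $\mathcal P$ is connected. We need its curvature.

**Lemma 4.** *Let $\mathcal K\subset\mathbb R^n_{>0}$ be a compact box and $p,q\in\mathcal K$. There is a smooth path $\gamma:[0,1]\to\mathcal K$ from $p$ to $q$, monotone in each coordinate, such that $|\gamma_i'|\le C|q_i-p_i|$ and*

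$$g_i(\gamma(\theta))\ge(1-\theta)g_i(p)+\theta g_i(q)+c\,\theta(1-\theta)(q_i-p_i)^2. \tag{11}$$

*The constants depend only on the network and on $\mathcal K$.*

*Proof.* Interpolate $(V,u)$ affinely between its values at $p$ and $q$, and put $\gamma_i=\sqrt{V_i/u_i}$. The equation $BV+[b]u=h$ is preserved, so $s_i(\gamma)=\sqrt{u_iV_i}$. Differentiation gives

$$\gamma_i'=\frac{u_i(0)u_i(1)(q_i^2-p_i^2)}{2\gamma_iu_i^2},\qquad \frac{d^2}{d\theta^2}s_i(\gamma)=-s_i(\gamma)\Big(\frac{\gamma_i'}{\gamma_i}\Big)^2.$$

By compactness, $c|q_i-p_i|\le|\gamma_i'|\le C|q_i-p_i|$. The second derivative is therefore at most $-c(q_i-p_i)^2$, which gives (11). ∎

Finally, we need versions for subsystems of the greatest element result of [2] and of Theorem 1.

**Lemma 5.** *Let $S\ne\emptyset$ and $g_S(p)\ge0$, and let $X$ be the set of positions that agree with $p$ outside $S$. The set $\{r\in X:g_S(r)\ge0\}$ has a greatest element $\alpha^S(p)$, at which $g_S=0$. For any time constants, the $S$-subsystem converges to $\alpha^S(p)$ from every $r\in X$ with $r\ge p$, except possibly when $r=p$ and $g_S(p)=0$.*

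*Proof.* Start the subsystem at a point of $X$ whose $S$-coordinates exceed $1/a$ and those of $r$. By Lemma 2 this trajectory is nonincreasing. By comparison it stays above every point of $X$ with $g_S\ge0$. Its limit is therefore the greatest element $\alpha^S=\alpha^S(p)$. It remains to bound the trajectory from $r$ below by one that also converges to $\alpha^S$.

Suppose that $g_S(p)\ne0$. The trajectory from $p$ increases to some $q\ne p$ with $g_S(q)=0$ and $q\le\alpha^S$. Lemma 3, applied at $q$ with the point $p$, gives $\lambda_S(q)<0$. If $q\neq\alpha^S$, the same lemma with the point $\alpha^S$ gives $\lambda_S(q)>0$. Hence $q=\alpha^S$.

If $p=\alpha^S$, the constant trajectory serves as the lower bound.

In the remaining case, $g_S(p)=0$, $p\ne\alpha^S$, and $r\ne p$. Lemma 3 gives $\lambda_S(p)>0$. With a right Perron vector $w$, we then have $g_S(p+xw)>0$ for small $x>0$. By strong monotonicity, the trajectory from $r$ lies above such a point at time $1$, and the first case applies. ∎

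Taking $S=\{1,\dots,n\}$ recovers Theorem 1 and gives the following fact, which we use repeatedly:

$$r\ge p\ \text{ for some }p\in\mathcal P\setminus\mathcal M\quad\Longrightarrow\quad r\in\mathcal R(T)\ \text{ for all }T. \tag{12}$$

Lemma 3, applied at $\alpha$ with the point $y^*$, shows that $J(\alpha)$ is Hurwitz under Assumption 1. Conversely, moving slightly down the Perron vector from an equilibrium with Hurwitz Jacobian gives a point with $g>0$.

## Appendix C: Proofs of Lemma 1 and Theorem 2

*Proof of Lemma 1.* All Jacobians are evaluated at $p$. Let

$$W=\{i:s_i(p)=mV_{0,i}\},\qquad D=\{i:p_i<r_i^0\}.$$

By optimality, no feasible direction strictly increases every $s_i$ with $i\in W$. This has three consequences.

- We have $D\subseteq W$. Otherwise $e_i$ with $i\in D\setminus W$ would be such a direction.
- If $D\ne\emptyset$, then $\lambda_D\le0$. Otherwise the right Perron vector of $J_{DD}$ would be such a direction.
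- We have $\lambda_W\ge0$. Otherwise the negative of the right Perron vector of $J_{WW}$ would be such a direction.

Choose a minimal nonempty set $S$ with $D\subseteq S\subseteq W$ and $\lambda_S\ge0$.

If $S=D$, then $\lambda_S=0$. Let $\ell$ be a left Perron vector of $J_{SS}$ and let $k\in S$ be arbitrary. Then $\nu_S=0$.

Otherwise choose $k\in S\setminus D$ and put $S'=S\setminus\{k\}$. By minimality, $S'$ is empty or $\lambda_{S'}<0$. Set $\ell_k=1$ and $\ell_{S'}^\top=J_{kS'}(-J_{S'S'})^{-1}>0$, so that $\nu_{S'}=0$. With a right Perron vector $w$ of $J_{SS}$, we obtain

$$\nu_kw_k=\ell_S^\top J_{SS}w=\lambda_S\,\ell_S^\top w\ge0.$$

In both cases $\nu_i>0$ for $i\notin S$, because the off-diagonal entries of $J$ are positive. Also $\nu_D=0$, which is property 3. Normalizing $\ell$ completes the proof. ∎

*Proof of Theorem 2.* If some $r_i^0<a$, every $T$ causes collapse by Lemma 2. Assume therefore that $r^0\ge a\mathbf 1$. Then

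$$m\ge m_0:=\min_i s_i(a\mathbf 1)/V_{0,i}\in(0,1].$$

By Lemma 2, a maximizer $p$ of (4) lies in $\mathcal K=[m_0a,R]^n$. Put $\eta=1-m$, which is positive because $r^0\notin\mathcal A$.

We first compare $\eta$ with $\delta$. Choose $\eta^*>0$ with $s(y^*)\ge(1+\eta^*)V_0$, and let $\gamma$ be the path of Lemma 4 from $p$ to $y^*$. At $\theta=\eta/(\eta+\eta^*)$, inequality (11) gives $\gamma(\theta)\in\mathcal P$. Moreover, $\gamma(\theta)\le r^0+C\eta\mathbf 1$. Since $r^0+\delta\mathbf 1\notin\mathcal A$, it follows that $\eta\ge c\delta$. With $\ell,\nu,S,k$ from Lemma 1, we conclude that

$$\mu:=-\ell^\top g(p)=\eta\,\ell^\top V_0\ge c\delta.$$

Choose $\Gamma\ge R$, depending only on the network and $R$, with the following properties. It bounds every $|g_i|$ and every absolute row sum of $J$ on $\mathcal K$, and $\Gamma^{-1}\le\omega_i\le\Gamma$ for all pairs of points of $\mathcal K$. In particular, $\mathbf 1^\top\nu\le\Gamma$ and $\mu\le\Gamma$. Define $T$ by (5) with

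$$\varepsilon=\mu/(4\Gamma^4)\le1.$$

Then $T$ has at most three distinct entries, and its spread is at most $\varepsilon^{-2}\le C\delta^{-2}$.

Suppose that the trajectory does not collapse, so that it remains in $\mathcal K$ for all $t\ge0$. Consider the linear function of Chetaev type

$$L(t)=\sum_i\max\{\nu_i,\varepsilon\ell_i\}\,\big(r_i(t)-r_i^0\big).$$

By (2) and (5),

$$\dot L=\sum_i\max\{\ell_i,\varepsilon\nu_i\}\,g_i(r)\le\ell^\top g(r)+\Gamma^2\varepsilon. \tag{13}$$

The taps outside $S$ have $T_i=1/\varepsilon$, so they satisfy $|r_i-r_i^0|\le\Gamma\varepsilon t$. Identity (10) and Lemma 1 now give

$$\ell^\top g(r)\le-\mu+\sum_i\omega_i\nu_i(r_i-r_i^0)\le-\mu+\omega_k\nu_k(r_k-r_k^0)+\Gamma^3\varepsilon t. \tag{14}$$

The coefficients of $L$ differ from $\nu_i$ by at most $\varepsilon\ell_i$. Therefore

$$\nu_k(r_k-r_k^0)=\nu^\top(r-r^0)-\sum_{i\notin S}\nu_i(r_i-r_i^0)\le L+\Gamma\varepsilon+\Gamma^2\varepsilon t. \tag{15}$$

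Combining (13)–(15) yields

$$\dot L\le-\mu+\omega_kL+2\Gamma^2\varepsilon+2\Gamma^3\varepsilon t.$$

Put $H=L+2\Gamma^4\varepsilon t$. Since $\omega_k\ge1/\Gamma$ and $\mu=4\Gamma^4\varepsilon$, we get $\dot H\le\omega_k(t)H$. As $H(0)=0$, Grönwall's inequality gives $H\le0$. Thus $L(t)\le-\mu t/2$ for all $t\ge0$, which is impossible on the bounded set $\mathcal K$. ∎

## Appendix D: Proofs of Theorems 3 and 4

Fix $d_0>0$ with $y^*+d_0\mathbf 1\in\mathcal P$, so that $y^*+d_0\mathbf 1\le\alpha$.

*Proof of Theorem 3.* The feasible points of (7) correspond to the positions that equal $r^0$ outside $S_j$ and satisfy $g_{S_j}\ge0$. The voltages $V(r)$ increase strictly with every tap. By induction and Lemma 5,

$$q^j=\alpha^{S_j}(q^{j-1})\ge q^{j-1},\qquad g_{S_j}(q^j)=0.$$

Each step therefore releases a new tap, and $N\le n$. Lemma 5 also shows that the $S_j$-subsystem converges from $q^{j-1}$ to $q^j$.

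*2 implies 3.* We have $r^0\le q^N$ and $g(q^N)\le0$. Every solution of (6) from $r^0$ thus stays below $q^N$, and convergence to $\alpha$ forces $\alpha\le q^N$.

*3 implies 2.* By (12), $\mathcal U$ is the set of positions from which some schedule reaches the open set $\{r>y^*\}$ in finite time. It is therefore open, by continuous dependence on initial data. If $q^N\ge\alpha$, then $q^N\in\mathcal U$. If $q^j\in\mathcal U$, then the $S_j$-subsystem from $q^{j-1}$ enters $\mathcal U$ in finite time, so $q^{j-1}\in\mathcal U$. Hence $r^0\in\mathcal U$.

Statement 1 clearly implies 2. The converse follows from the openness of $\mathcal U$ and Theorem 4, whose proof uses only what has been shown so far. ∎

*Proof of Theorem 4.* Let $q^0=r^0-\delta\mathbf 1,q^1,\dots,q^N$ be the points of the procedure, so that $S_j=\{1,\dots,j\}$ and $q^N\ge\alpha$. A tap below $a$ cannot rise under any schedule. Hence $q^0\ge a\mathbf 1$, and all $q^j$ lie in $[a,R]^n$. The estimates below are uniform on $[a,R+1]^n$.

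For $1\le j\le N$, let $d_j=\|q^j-q^{j-1}\|_\infty>0$. Put $N'=N-1$ if $N=n$, or if $N\ge1$ and $d_N\le d_0$. Otherwise put $N'=N$. Then $N'<n$, and either $q^{N'}\ge y^*$ or $q^{N'}=q^{n-1}\in\mathcal P\setminus\mathcal M$. By (12), it suffices to show that the trajectory gets above $q^{N'}$. We also have

$$g_{j+1}(q^j)\ge-Cd_j,\qquad 1\le j\le N'. \tag{16}$$

Indeed, the left side is positive if $j<N$. If $j=N=N'$, then $d_j>d_0$ and $g$ is bounded.

We prove by induction on $j\le N'$ that at some time

$$r\ge q^j+2^{-j}\delta\,\mathbf 1_{>j}. \tag{17}$$

This holds for $j=0$ at time zero. Assume it for $j-1$, reset the clock, and write $d=d_j$ and $\Delta=q^j-q^{j-1}\ge0$.

For $i\le j$ we have $g_i(q^j)=0\le g_i(q^{j-1})$. The mean value theorem gives $0\ge c\sum_{l\ne i}\Delta_l-C\Delta_i$, and hence $\Delta_i\ge cd$.

Let $\gamma$ be the path of Lemma 4 from $q^{j-1}$ to $q^j$, and consider

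$$y=\gamma(\theta)+\beta\,\mathbf 1_{>j},\qquad 0\le\theta\le1,\quad 2^{-j}\delta\le\beta\le2^{1-j}\delta.$$

Since $j<n$, the term $\beta\mathbf 1_{>j}$ raises each $g_i$ with $i\le j$ by at least $c\delta$. Put $\psi(\theta)=\delta+d^2\theta(1-\theta)$. By (11), (16), and the Lipschitz continuity of $g$,

$$g_i(y)\ge\begin{cases}c\,\psi(\theta),& i\le j,\\ -C(d+\delta),& i=j+1,\\ -C,& i\ge j+2.\end{cases} \tag{18}$$

Let $\theta$ run from $0$ to $1$ according to $T_jd\,\dot\theta=c_1\psi(\theta)$. For $i\le j$ we have $T_i\le T_j$ and $0\le\gamma_i'\le Cd$. A sufficiently small constant $c_1$ therefore ensures $T_i\dot y_i\le g_i(y)$ for these $i$. The travel time $\tau=(T_jd/c_1)\int_0^1\psi^{-1}\,\mathrm d\theta$ satisfies

$$\delta\tau\le CT_j,\qquad d\,\tau\le\frac{4T_j}{c_1}\log\Big(1+\frac{d^2}{4\delta}\Big)\le CT_j\log(1/\delta). \tag{19}$$

The second bound uses the symmetry of $\psi$ and $\psi\ge\delta+d^2\theta/2$ on $[0,1/2]$.

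During the same time, let $\beta$ decrease linearly from $2^{1-j}\delta$ to $2^{-j}\delta$. Then $\dot y_i=-2^{-j}\delta/\tau$ for $i>j$. By (18) and (19), the inequality $T_i\dot y_i\le g_i(y)$ holds for $i=j+1$ if $\rho\delta\ge C\log(1/\delta)$. It holds for $i\ge j+2$ if $\rho^2\delta^2\ge C$. Both conditions follow from (8) with a large enough constant.

Thus $y$ is a lower solution. It starts below $r$ by the induction hypothesis and ends at the right side of (17). ∎

## Appendix E: Proof of Theorem 5

The function $g$ is smooth in $(r,\chi)$ near $\chi=0$. At $\chi=0$ the buses decouple, and

$$g_i(r)=\frac{r_i}{r_i^2+2/9}-1.$$

This function vanishes at $1/3$ with slope $1$, vanishes at $2/3$ with slope $-1/2$, and is positive in between. In both parts we first fix a small $\chi>0$, then the constants, and finally take $\delta$ small.

*Proof of (a).* The implicit function theorem gives a point $p$ near $(\tfrac23,\tfrac13,\tfrac12,\dots,\tfrac12)$ such that, with $J=J(p)$,

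$$g_1(p)=g_2(p)=0,\qquad g_i(p)>0\ \ (i\ge3),\qquad J_{11}<0<J_{22}.$$

In particular, $p\in\mathcal P\setminus\mathcal M$. Put

$$r^0=p+2e_1-xe_2,\qquad x=K_0\delta.$$

Let $\ell=(J_{21}/|J_{11}|)e_1+e_2$ and $\nu=J^\top\ell$. Then $\ell^\top g(p)=0$, $\nu_1=0$, and $\nu_i>0$ for $i\ge2$. If $r\in\mathcal P$ and $r\le r^0+\delta\mathbf 1$, then (10) and the compactness of $\mathcal P$ give

$$0\le\ell^\top g(r)\le\sum_{i\ge2}\omega_i\nu_i(r_i-p_i)\le-c(K_0-1)\delta+C\delta.$$

Fix $K_0>1$ so large that this is impossible. Then $r^0+\delta\mathbf 1\notin\mathcal A$.

For the first ratio, consider

$$y(t)=p+(2-t/T_1)e_1-x(1-t/T_1)e_2,\qquad 0\le t\le T_1.$$

We have $T_1\dot y_1=-1<g_1(y)$. For $i\ge2$, the function $g_i$ increases with $r_1$ and $g_i(p+e_1)>0$. Hence $g_i(y)\ge c_1>0$ for $i\ge2$ and small $x$. If $xT_2/T_1\le c_1$, then $y$ is a lower solution from $r^0$ to $p+e_1$, and $r^0\in\mathcal R(T)$ by (12).

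For the second ratio, choose $w=w_1e_1+e_2$ with $w_1>0$ and $(Jw)_1\le-1$. Put $K_1=(Jw)_2+1>1$ and $K_2=K_1\exp(K_1)/J_{23}$, and consider

$$y(t)=p-x\exp(K_1t/T_2)\,w+K_2x\,(t/T_2)\,e_3,\qquad 0\le t\le T_2.$$

Then $y(0)\le r^0$. For small $x$, Taylor expansion at $p$ gives, uniformly in $t$ and $T$,

$$\begin{aligned}g_1(y)&\ge x-O(x^2)>0>T_1\dot y_1,\\ g_2(y)&\ge-(K_1-1)x\exp(K_1t/T_2)+K_2J_{23}\,x\,t/T_2-O(x^2)\ge T_2\dot y_2,\\ g_i(y)&\ge c_2>0\qquad(i\ge3).\end{aligned}$$

The middle line also shows that $g_2(y(T_2))>0$. If $K_2xT_3/T_2\le c_2$, then $y$ is a lower solution that ends at a point with $g>0$, and again $r^0\in\mathcal R(T)$.

Consequently, $r^0\notin\mathcal R(T)$ requires both $T_2/T_1>c_1/x$ and $T_3/T_2>c_2/(K_2x)$. ∎

*Proof of (b).* We construct a chain of points in which each tap sits at its threshold once all earlier taps have recovered. Put $q^n=\tfrac23\mathbf 1$, which is an equilibrium. For $j=n-1,\dots,0$, the implicit function theorem gives $q^j$ with

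$$g_i(q^j)=0\quad(i\le j+1),\qquad q_i^j=q_i^{j+1}\quad(i>j+1).$$

As $\chi\to0$, the first $j$ coordinates of $q^j$ tend to $2/3$ and the others tend to $1/3$.

Let $S_j=\{1,\dots,j\}$. For small $\chi$ we have $\lambda_{S_{j+1}}(q^{j+1})<0$, so Lemmas 3 and 5 give

$$q^{j+1}=\alpha^{S_{j+1}}(q^j)\ge q^j,\qquad \lambda_{S_{j+1}}(q^j)>0,\qquad q^n=\alpha.$$

If two distinct ordered points have the same $i$th coordinate, then $g_i$ is strictly larger at the upper one. Applying this to the pairs $(q^j,q^{j+1})$ and $(q^j,q^{i-1})$ gives, respectively,

$$q_i^j<q_i^{j+1}\quad(i\le j+1),\qquad g_i(q^j)<0\quad(i>j+1). \tag{20}$$

Put $r^0=q^0+2\delta\mathbf 1$. We first check that $r^0-\delta\mathbf 1\in\mathcal U$. Let $\bar q$ be the final point of the procedure started at $q^0+\delta\mathbf 1$, so that $\bar q\ge q^0+\delta\mathbf 1$ and $g(\bar q)\le0$. If $\bar q\ge q^j$, then $\bar q\ge q^j+\delta e_{j+1}$, because $q^j_{j+1}=q^0_{j+1}$. By Lemma 5, the $S_{j+1}$-subsystem converges from $q^j+\delta e_{j+1}$ to $q^{j+1}$, and it stays below $\bar q$. By induction $\bar q\ge\alpha$, and Theorem 3 applies.

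Now suppose that $r^0\in\mathcal R(T)$, and fix $1\le j\le n-1$. Let $v$ be the right Perron vector associated with $\lambda_{S_{j+1}}(q^j)>0$, normalized by $v_{j+1}=1$. Define

$$z=q^j+2\delta\,\mathbf 1_{>j+1}-K\delta v.$$

For a large fixed $K$ and small $\delta$, Taylor expansion gives $g_i(z)<0$ for $i\le j+1$. By (20), the same holds for $i>j+1$. Since $z_{j+1}<\alpha_{j+1}$, the trajectory can never enter the invariant set $\{r\le z\}$.

The $i$th entry of $J(q^{j-1})\mathbf 1$ is close to $-1/2$ for $i<j$ and close to $1$ for $i=j$. Together with (20), this allows us to fix $x_0,c_0>0$ such that:

- $q_i^{j-1}+2x_0\le q_i^j$ for $i\le j$;
- for $0\le x\le x_0$, we have $g_i(q^{j-1}+x\mathbf 1)\le0$ for $i<j$ and $g_j(q^{j-1}+x\mathbf 1)\le2x$;
- $g_i\le-c_0$ for $i>j$ within $\ell_\infty$ distance $x_0$ of $q^{j-1}$.

Take $\delta$ so small that $(K+2)\delta\le x_0$ and $K\delta\|v\|_\infty\le x_0$. Consider

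$$y(t)=q^{j-1}+x(t)\mathbf 1_{\le j}+2\delta\,\mathbf 1_{>j}-\beta(t)e_{j+1},$$

where $x(t)=2\delta\exp(2t/T_j)$ and $\beta(t)=c_0t/T_{j+1}$. Then $y(0)=r^0$. Also $y\le q^{j-1}+x\mathbf 1$ with equality in the first $j$ coordinates, so $g_i(y)\le g_i(q^{j-1}+x\mathbf 1)$ for $i\le j$. The last two properties above show that $y$ is an upper solution as long as $x\le x_0$ and $\beta\le(K+2)\delta$.

If $\beta$ reached $(K+2)\delta$ while $x\le x_0$, the first property would give $r\le y\le z$ at that time, which is impossible. Hence $x$ reaches $x_0$ first, that is,

$$\frac{(K+2)\delta}{c_0}\,T_{j+1}\ \ge\ \frac{T_j}{2}\log\frac{x_0}{2\delta}.$$

For small $\delta$ this is the claimed bound. ∎
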